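\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{{\bf Theorem}}[section]
\newtheorem{lemma}[theorem]{{\bf Lemma}}
\newtheorem{example}[theorem]{{\bf Example}}
\numberwithin{equation}{section}

\def\C{\mathbb C}
\DeclareMathOperator{\spect}{spect}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[minimal realization and universal output feedback]
{minimal state space realization through universal static output
feedback and matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alpay and Lewkowicz characterized minimality of a realization $A,B,C$
through a static output feedback which moves all the poles, and through
the spectra of completions of the realization matrix. We show that the
gains and the completions can be fixed in advance, and we determine how
many are needed.

\noindent
Suppose there are $m$ inputs and $p$ outputs, and $A$ has $q$ distinct
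eigenvalues of geometric multiplicity at most $\alpha$. Then
$d=\alpha(m+p-\alpha)$ explicit integer Hankel gains of rank $\alpha$
decide minimality and yield the McMillan degree. If the realization is
minimal, one of $q(d-1)+1$ such gains moves all its poles. Neither number
can be lowered by any choice of gains. For completions the exact numbers
are $p^2$ and $q(p^2-1)+1$.

\noindent
Finally, the shortest list containing a pole-moving gain for each such
minimal system of degree at most $n$ has length
$(\min\{m+p,\,d-1\}+o(1))\,n$. For generic lists we find the exact length.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:Introduction}

We begin with the notion of a state space realization. A
$p\times m$-valued rational function $F(s)$ with a finite limit at
infinity can be written as
\begin{equation}\label{StateSpace}
F(s)=C(sI-A)^{-1}B+D,\qquad\qquad
L_D:={\footnotesize\left(\begin{array}{c|c}A&B\\ \hline C&D\end{array}\right)},
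\end{equation}
where $A\in\C^{n\times n}$, $B\in\C^{n\times m}$, $C\in\C^{p\times n}$ and
$D\in\C^{p\times m}$. We call $n$ the order of the realization. The least
possible order is the McMillan degree of $F(s)$, and a realization attaining
it is {\em minimal}. Minimality does not depend on $D$, and it is equivalent
to controllability together with observability, see e.g.
\cite[Section 6.2]{Ka}.
\vskip 0.2cm

Closing the loop around the strictly proper part of $F(s)$ with a constant
gain $K\in\C^{m\times p}$ replaces $A$ by $A+BKC$. We say that $K$
{\em moves the poles} if
\[
\spect(A)\cap\spect(A+BKC)=\emptyset .
\]
According to the main theorem of Alpay and Lewkowicz
\cite[Theorem 1.2]{AL}, a realization is minimal if and only if some gain
moves its poles. For $m=p$ this is further equivalent to
\[
\spect(A)\cap\bigcap_{D\in\C^{p\times p}}\spect(L_D)=\emptyset .
\]
There the gain is built from the Jordan structure of the given system, and
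the intersection runs over all $D$. (A finite version with scalar matrices
$D$ is also stated there, but see Example \ref{Ex:Scalar}.) In this work we
replace both by finite lists which are independent of the system, and we
find how short such lists can be.
\vskip 0.2cm

As in \cite{AL}, let $\alpha(A)$ be the largest geometric multiplicity of an
eigenvalue of $A$. Every minimal realization has
$\alpha(A)\leq\min\{m,p\}$. Throughout, we fix an integer $\alpha$ and put
\[
d:=\alpha(m+p-\alpha),\qquad\qquad 1\leq\alpha\leq\min\{m,p\}.
\]
Thus $d$ grows from $m+p-1$ to $mp$ as $\alpha$ runs over its range. Our
gains are the $m\times p$ Hankel matrices
\begin{equation}\label{eq:K}
K_\alpha(t):=\Bigl(t^{\,i+j-1}\sum_{l=1}^{\alpha}l^{\,i+j-2}
\Bigr)_{1\leq i\leq m,\;1\leq j\leq p}.
\end{equation}
They have rank $\alpha$ for $t\neq0$. We now state the three results of
this work.

\begin{theorem}\label{Th:Main}
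Consider a realization \eqref{StateSpace}, of any order, in which $A$ has
$q$ distinct eigenvalues. Assume that $\alpha(A)\leq\alpha$ or that
$\alpha=\min\{m,p\}$. The following are equivalent.
\begin{itemize}
\item[(i)] The realization is minimal.
\item[(ii)] At least one of the gains $K_\alpha(t)$,
$t=1,2,\ldots,q(d-1)+1$, moves the poles.
\item[(iii)] $\displaystyle\spect(A)\cap\bigcap_{t=1}^{d}
\spect\bigl(A+BK_\alpha(t)C\bigr)=\emptyset$.
\end{itemize}
If $m=p$, then with $D(t):=K_p(t)$ they are also equivalent to each of the
following.
\begin{itemize}
\item[(iv)] $\spect(A)\cap\spect(L_{D(t)})=\emptyset$ for at least one
$t\in\{1,2,\ldots,q(p^2-1)+1\}$.
\item[(v)] $\displaystyle\spect(A)\cap\bigcap_{t=1}^{p^2}
\spect(L_{D(t)})=\emptyset$.
\end{itemize}
Moreover, whether or not the realization is minimal, the McMillan degree of
$F(s)$ equals
\begin{equation}\label{eq:Degree}
n-\deg\,\gcd\bigl\{\det\bigl(sI-A-BK_\alpha(t)C\bigr)\;:\;
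t=0,1,\ldots,d\bigr\}.
\end{equation}
\end{theorem}

The second result shows that the four numbers $q(d-1)+1$, $d$,
$q(p^2-1)+1$ and $p^2$ cannot be lowered, whatever matrices are used. The
first two are optimal for each $\alpha$ and $q$. The last two are optimal
for each $q$, when $\alpha(A)$ is unrestricted.

\begin{theorem}\label{Th:Sharp}
Let $\lambda_1,\ldots,\lambda_q\in\C$ be distinct.
\begin{itemize}
\item[(i)] Let $S_1,\ldots,S_q\subset\C^{m\times p}$ be sets of at most
$d-1$ matrices each. There is a minimal realization with
$\spect(A)=\{\lambda_1,\ldots,\lambda_q\}$ and $\alpha(A)\leq\alpha$ such
that $\lambda_j\in\spect(A+BKC)$ for all $j$ and all $K\in S_j$.
\item[(ii)] Let $m=p$ and let $S_1,\ldots,S_q\subset\C^{p\times p}$ be sets
of at most $p^2-1$ matrices each. There is a minimal realization with
$\spect(A)=\{\lambda_1,\ldots,\lambda_q\}$ such that
$\lambda_j\in\spect(L_D)$ for all $j$ and all $D\in S_j$.
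\end{itemize}
\end{theorem}

The systems in Theorem \ref{Th:Sharp} may have order much larger than $q$.
If one bounds the order instead, the answer changes. Call a list of gains
{\em $(n,\alpha)$-universal} if, for every minimal realization of order at
most $n$ with $\alpha(A)\leq\alpha$, some member of the list moves the
poles. Let $\ell_\alpha(n)$ be the least length of such a list, and put
\[
e_\alpha(n):=\min\{\,n(m+p)-2,\;\;n(d-1)\,\}.
\]
Below, ``generic'' means belonging to a suitable non-empty Zariski open set.

\begin{theorem}\label{Th:Order}
Fix $m$, $p$ and $\alpha$.
\begin{itemize}
\item[(i)] For all $n\geq1$ one has $\ell_\alpha(n)\leq e_\alpha(n)+1$.
\item[(ii)] This bound is asymptotically sharp:
\[
\lim_{n\to\infty}\frac{\ell_\alpha(n)}{n}=\min\{m+p,\;d-1\}.
\]
If $\alpha=1$ or $m=p=2$, then $\ell_\alpha(n)=n(d-1)+O(1)$.
\item[(iii)] A generic list of $N$ gains is $(n,\alpha)$-universal if
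\[
N\geq\min\{\,n(m+p)-1,\;\;n(mp-1)+1\,\},
\]
and for smaller $N$ a generic list is not $(n,\alpha)$-universal.
\end{itemize}
\end{theorem}

Section \ref{sec:Motivation} relates these results to earlier work. Section
\ref{sec:Subspaces} develops the tools, which are used in Section
\ref{sec:Proof} to prove Theorems \ref{Th:Main} and \ref{Th:Sharp}. Theorem
\ref{Th:Order} is proved in Section \ref{sec:Families}.

\section{Motivation}
\label{sec:Motivation}

Here we describe what was known, and which ideas are borrowed.
\vskip 0.2cm

{\bf 1.~ Output feedback and fixed modes}\quad
The fact that almost every gain moves the poles of a given minimal system
goes back to Davison and Wang \cite{DW}. The greatest common divisor of the
closed loop characteristic polynomials, taken over {\em all} gains, is the
fixed polynomial of Wang and Davison \cite{WD}. In these results the
exceptional gains depend on the system, so they lead to randomized tests.
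Theorem \ref{Th:Main} gives a deterministic test, and in (iii), (v) and
\eqref{eq:Degree} its length does not depend on the order.
\vskip 0.2cm

{\bf 2.~ Matrix completion}\quad
Condition (iii) of \cite[Theorem 1.2]{AL} proposes, for $m=p$ and $B,C$ of
full rank, to test minimality with the scalar completions
$D=(\lambda_j-\epsilon)I_p$, $\lambda_j\in\spect(A)$. As stated, this
condition is not necessary for minimality.

\begin{example}\label{Ex:Scalar}
{\rm
Take $D=\delta I_2$ and
\[
L_D={\footnotesize\left(\begin{array}{ccr|cc}
1&0&0&1&0\\ 0&0&0&0&1\\ 0&0&-1&0&1\\ \hline
1&1&0&\delta&0\\ 0&0&1&0&\delta\end{array}\right)}.
\]
The matrix $A$ is diagonal with distinct eigenvalues, $B$ has no zero row
and $C$ has no zero column. Hence the realization is minimal. Both $B$ and
$C$ have rank two. Nevertheless $L_D$ annihilates $(-1,\,1-\delta,\,0,\,1,\,0)^T$,
so that $0\in\spect(A)\cap\spect(L_{\delta I})$ for every $\delta\in\C$.

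In contrast, for
$D(1)=\left(\begin{smallmatrix}2&3\\3&5\end{smallmatrix}\right)$ the
polynomial $\det(sI-L_{D(1)})$ takes the values $9,3,5$ at $s=1,0,-1$.
}
\qed
\end{example}

Items (iv) and (v) of Theorem \ref{Th:Main} are valid finite substitutes.
The case $\delta=0$ also answers, in the negative, the question closing
\cite[Section 2]{AL}, whether $D=0$ alone suffices for $p\geq2$. By Theorem
\ref{Th:Sharp}, no $p^2-1$ matrices suffice, even if they are allowed to
depend on $\spect(A)$.
\vskip 0.2cm

{\bf 3.~ Rank and structure of the gains}\quad
A gain of rank less than $\alpha(A)$ cannot move the poles, since $BKC$ then
annihilates an eigenvector of $A$. So the rank in \eqref{eq:K} is the least
possible. The use of gains of rank $\alpha(A)$ is taken from \cite{AL}. The
Hankel matrices form a space of dimension $m+p-1$, and no smaller linear
space of gains will do. Indeed, $m+p-2$ bilinear forms have a common zero on
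$\mathbb P^{m-1}\times\mathbb P^{p-1}$, which gives a minimal system of order
one with $BKC=0$ on the whole space.
\vskip 0.2cm

{\bf 4.~ Transversal subspaces}\quad
We view a system as a curve in a Grassmannian, following Martin and Hermann
\cite{MH}, and a closed loop pole as a point where two subspaces meet,
following Brockett and Byrnes \cite{BB}. On the geometric side it is known
that the least number of $p$-dimensional subspaces of $\C^{m+p}$ such that
every $m$-dimensional subspace is complementary to one of them is $mp+1$.
See Fancsali and Sziklai \cite[Theorem 26 and Section 3]{FaS}, the rank
condensers of \cite{GR}, \cite{FoS}, \cite[Theorem 2.8]{FG}, and Guo
\cite[Theorem 1.7]{Gu}, who also bounds families avoiding varieties of higher
degree. These are the closest results we know.

For $\alpha=\min\{m,p\}$, the lengths $mp$ and $p^2$ in Theorem
\ref{Th:Main}(iii),(v) correspond to this count, with the open loop as the
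additional subspace. From these works we borrow the device of scaling the
coordinates by powers of $t$ so as to isolate one minor, and the use of
projective dimension for lower bounds. What Theorems \ref{Th:Main} and
\ref{Th:Sharp} add is the exact dependence on $\alpha$ and $q$, attained by
gains of least rank. For non-derogatory $A$, for instance, $mp$ drops to
$m+p-1$. Low rank perturbations which remove a kernel are also obtained in
\cite[Lemma 3.5]{AEMM}, by running over pairs of members of a subspace
design.
\vskip 0.2cm

{\bf 5.~ Number of poles versus McMillan degree}\quad
The bound $n(m+p)-1$ in Theorem \ref{Th:Order} comes from a count of
parameters, in the spirit of the test sequences of Heintz and Schnorr
\cite{HS}. The main point of that theorem is the lower bound. Projective
dimension alone does not give it: minimal systems do not form a complete
variety, and non-minimal ones defeat every gain for a trivial reason.
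Special lists can indeed beat generic ones, as a comparison of (i) and (iii)
shows for $\alpha=1$ and $m,p,n\geq2$.
\vskip 0.2cm

{\bf 6.~ Real systems}\quad
The matrices in Theorem \ref{Th:Main} have integer entries, so the theorem
applies to real systems with real feedback. The numbers $d$ and $p^2$ remain
optimal in that setting, see the end of Section \ref{sec:Proof}. The other
lower bounds are claimed for complex systems only.
\vskip 0.2cm

We do not determine $\ell_\alpha(n)$ exactly. In particular, we do not know
whether equality always holds in Theorem \ref{Th:Order}(i).

\section{Subspaces associated with a realization}
\label{sec:Subspaces}

Let $\mathcal G$ be the Grassmannian of $m$-dimensional subspaces of
$\C^m\oplus\C^p$. It is a projective variety of dimension $mp$. Write
$V\in\mathcal G$ as the column span of
$\left(\begin{smallmatrix}U\\ Y\end{smallmatrix}\right)$, with
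$U\in\C^{m\times m}$ and $Y\in\C^{p\times m}$, and put
\[
f_V(K):=\det(U-KY),\qquad Z_V:=\{K\in\C^{m\times p}: f_V(K)=0\},
\]
\[
\nu(V):=m-\rank U=\dim\bigl(V\cap(0\oplus\C^p)\bigr),\qquad
\mathcal V_\alpha:=\{V\in\mathcal G: 1\leq\nu(V)\leq\alpha\}.
\]
The polynomial $f_V$ is determined by $V$ up to a non-zero factor. The
Cauchy--Binet formula, applied to
$(I_m\;\;-K)\left(\begin{smallmatrix}U\\ Y\end{smallmatrix}\right)$, gives
\begin{equation}\label{eq:CB}
f_V(K)=\sum_{|I|=|J|}\pm\det K_{I,J}\cdot
\det\begin{pmatrix}U_{I^c}\\ Y_J\end{pmatrix},
\end{equation}
where $I\subset\{1,\ldots,m\}$, $J\subset\{1,\ldots,p\}$, and the subscripts
of $U$ and $Y$ select rows. So for fixed $K$ the condition $f_V(K)=0$ is a
hyperplane in the Pl\"ucker coordinates of $V$. We shall use repeatedly that
a projective variety of dimension at least $k$ has a point in common with
any $k$ hyperplanes.
\vskip 0.2cm

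The first lemma is essentially classical \cite{MH}, \cite{BB}.

\begin{lemma}\label{L:Curve}
Let $A,B,C$ be a minimal realization of a strictly proper $F(s)$. For
$\lambda\in\C$ let
\[
V=V_F(\lambda):=\{(u,Cx)\;:\;(\lambda I-A)x=Bu\}.
\]
\begin{itemize}
\item[(i)] $V\in\mathcal G$, and $V$ is the limit of the graph of $F(s)$ as
$s\to\lambda$. Consequently, if $X(s)$ is strictly proper and analytic at
$\lambda$, then
\begin{equation}\label{eq:Shear}
V_{F+X}(\lambda)=\{(u,\,y+X(\lambda)u):(u,y)\in V_F(\lambda)\}.
\end{equation}
\item[(ii)] $\lambda\in\spect(A+BKC)$ if and only if $K\in Z_V$. Moreover,
$\nu(V)=\dim\ker(\lambda I-A)$.
\item[(iii)] For $m=p$, $\lambda\in\spect(L_D)$ if and only if
$\det(\lambda U-Y-DU)=0$.
\end{itemize}
\end{lemma}

{\bf Proof}\quad (i)\quad By the Popov--Belevitch--Hautus test
\cite[Section 6.2]{Ka}, controllability implies that
$(\lambda I-A\;\;-B)$ has rank $n$ for all $\lambda$. Its kernel
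$\mathcal N_\lambda$ is therefore $m$-dimensional and continuous in
$\lambda$. By observability, the map $(x,u)\mapsto(u,Cx)$ is injective on
$\mathcal N_\lambda$. Thus $V_F(\lambda)$ is $m$-dimensional and continuous
in $\lambda$. Outside $\spect(A)$ it is the graph of $F(\lambda)$.

(ii)\quad The map $x\mapsto(x,KCx)$ identifies $\ker(\lambda I-A-BKC)$ with
$\{(x,u)\in\mathcal N_\lambda:u=KCx\}$, hence with $\{(u,y)\in V:u=Ky\}$,
hence with $\ker(U-KY)$. For the second claim take $K=0$.

(iii)\quad In the same way,
$\ker(\lambda I-L_D)=\{(x,u)\in\mathcal N_\lambda:\lambda u-Cx-Du=0\}$ is
identified with $\ker(\lambda U-Y-DU)$.
\qed
\vskip 0.2cm

Next we show that the subspaces at the poles can be prescribed at will,
without creating further poles.

\begin{lemma}\label{L:Interpolation}
Let $\lambda_1,\ldots,\lambda_q\in\C$ be distinct and let
$V_1,\ldots,V_q\in\mathcal V_\alpha$. There is a strictly proper $F(s)$ with
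$V_F(\lambda_j)=V_j$ for all $j$, whose minimal realization has order at
most $mpq^2$, $\spect(A)=\{\lambda_1,\ldots,\lambda_q\}$ and
$\alpha(A)\leq\alpha$.
\end{lemma}

{\bf Proof}\quad Let $V\in\mathcal G$ with $\nu:=\nu(V)\geq1$. We first
find a $p\times m$ matrix polynomial $P(z)$ of degree at most $p$, with
$P(0)=0$, whose graph tends to $V$ as $z\to\infty$.

The projection of $V$ to $\C^m$ has codimension $\nu$, and
$V\cap(0\oplus\C^p)$ has dimension $\nu$. So after changes of bases in
$\C^m$ and $\C^p$ we may split $u=(u_1,u_2)$ and $y=(y_1,y_2)$, with
$u_1,y_1\in\C^\nu$, in such a way that
\[
V=\{(u,y):u_1=0,\;y_2=Gu_2\}
\]
for some $G\in\C^{(p-\nu)\times(m-\nu)}$. Let $\gamma(z)$ be the
$(p-\nu)\times\nu$ matrix with first column $(z,z^2,\ldots,z^{p-\nu})^T$, and
$\beta(z)$ the $\nu\times(m-\nu)$ matrix with first row
$-(z^{p-1},z^{p-2},\ldots,z^{\nu})G$, all other entries being zero. Both
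vanish at $0$ and have degree less than $p$. (Some blocks may be empty.) Then
\[
z^{-p}\gamma(z)\beta(z)=-\bigl(z^{\,i-l}\bigr)_{i,l=1}^{p-\nu}\,G
=Q(z)-G+O(1/z),
\]
where $Q$ is a polynomial of degree less than $p$ with $Q(0)=0$. Take
\[
P(z)=\begin{pmatrix}z^pI_\nu&\beta(z)\\ \gamma(z)&Q(z)\end{pmatrix}.
\]
For $z\neq0$ the equation $y=P(z)u$ reads
\[
u_1=z^{-p}(y_1-\beta u_2),\qquad
y_2=z^{-p}\gamma y_1+(Q-z^{-p}\gamma\beta)u_2 .
\]
As $z\to\infty$ this becomes $u_1=0$, $y_2=Gu_2$, as required.

Now let $P_j$ be such a polynomial for $V_j$, and set
\[
F(s)=\sum_{j=1}^qP_j\bigl(g_j(s)\bigr),\qquad
g_j(s)=\frac{\prod_{i\neq j}(s-\lambda_i)}{(s-\lambda_j)^q}.
\]
The function $F$ is strictly proper, with common denominator
$\prod_j(s-\lambda_j)^{pq}$. Hence its McMillan degree is at most $mpq^2$,
and it has no poles besides the $\lambda_j$. At $\lambda_j$ the function
$g_j$ has a pole, while the summands with index $i\neq j$ vanish. So
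$V_F(\lambda_j)=V_j$ by Lemma \ref{L:Curve}(i). By Lemma \ref{L:Curve}(ii),
$\lambda_j$ is an eigenvalue of geometric multiplicity $\nu(V_j)$.
\qed
\vskip 0.2cm

We also need coordinates for subspaces with $\nu=1$. Let $\xi=(b,c)$
consist of a row $b\in\C^{1\times m}$ and a column $c\in\C^p$, each with
first entry $1$. Thus $\xi$ ranges over $\C^{m+p-2}$. For
$G\in\C^{p\times m}$ put
\begin{equation}\label{eq:VxG}
V(\xi,G):=\{(u,\,Gu+\tau c)\;:\;bu=0,\;\tau\in\C\}\in\mathcal V_1 .
\end{equation}
Its projection to $\C^m$ is $\ker b$ and its intersection with
$0\oplus\C^p$ is spanned by $(0,c)$. Hence $V(\xi,G)$ determines $\xi$, and
also the map $\ker b\to\C^p/\C c$ induced by $G$.

\begin{lemma}\label{L:Omega}
The projective variety
\[
\Omega_\alpha:=\{V\in\mathcal G:\det U=0,\;\rank Y\leq\alpha\}
\]
is contained in $\mathcal V_\alpha$. It contains all $V(\xi,G)$ with
$\rank G\leq\alpha-1$, and these subspaces form a set of dimension at least
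$d-1$.
\end{lemma}

{\bf Proof}\quad The first claim holds since $\nu(V)\leq\rank Y$. The second
holds since the projection of $V(\xi,G)$ to $\C^p$ has dimension at most
$\rank G+1$. Now restrict $G$ to matrices of rank at most $\alpha-1$ whose
first row and first column vanish. Then $(\xi,G)\mapsto V(\xi,G)$ is
injective, and its domain has dimension
$m+p-2+(\alpha-1)(m+p-\alpha-1)=d-1$.
\qed
\vskip 0.2cm

The last lemma explains the choice \eqref{eq:K}.

\begin{lemma}\label{L:Hankel}
If $V\in\mathcal G$ and $\nu(V)\leq\alpha$, then $f_V(K_\alpha(t))$ is a
non-zero polynomial in $t$ of degree at most $d$. More precisely, a term of
\eqref{eq:CB} with $|I|=k$ has degree at most $k(m+p-k)$, and it vanishes
if $k>\alpha$.
\end{lemma}

{\bf Proof}\quad We have $K_\alpha(1)=W_m^TW_p$, where $W_k$ is the
$\alpha\times k$ Vandermonde matrix $(l^{\,j-1})_{l,j}$. All minors of a
Vandermonde matrix with increasing positive nodes are positive. By the
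Cauchy--Binet formula, the minors of $K_\alpha(1)$ of order at most $\alpha$
are positive, and the larger ones vanish. Next,
\[
\det K_\alpha(t)_{I,J}=t^{\,w(I,J)}\det K_\alpha(1)_{I,J},\qquad
w(I,J):=\sum_{i\in I}i+\sum_{j\in J}(j-1).
\]
For $|I|=|J|=k$ the largest value of $w$ is $k(m+p-k)$, and this is at most
$d$ when $k\leq\alpha$.

It remains to see that the terms do not all cancel. Give the $i$-th row of
$U$ the weight $-i$, and the $j$-th row of $Y$ the weight $j-1$. These $m+p$
weights are distinct, and the rows of $U_{I^c}$ and $Y_J$ have total weight
$w(I,J)-m(m+1)/2$. The last factor in \eqref{eq:CB} is non-zero exactly when
these rows form a basis of $\C^{1\times m}$.

Scan the rows by increasing weight, and keep each row which is independent
of those kept before. For every $k$, the $k$-th row kept is no heavier than
the $k$-th lightest row of any other basis. Hence the rows kept form the
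unique basis of least total weight. The rows of $U$ are scanned first, so
$\rank U=m-\nu(V)$ of them are kept. Thus the corresponding pair $I,J$ has
$|I|=\nu(V)\leq\alpha$, and $\det K_\alpha(1)_{I,J}\neq0$. Its term in
\eqref{eq:CB} is non-zero, and every other non-zero term has higher degree.
\qed

\section{Proof of Theorems \ref{Th:Main} and \ref{Th:Sharp}}
\label{sec:Proof}

{\bf Proof of Theorem \ref{Th:Main}}\quad
We may assume that $F(s)$ is strictly proper.
\vskip 0.2cm

(i)$~\Longrightarrow~$(ii), (iii)\\
Let $\lambda\in\spect(A)$ and $V=V_F(\lambda)$. Since always
$\nu(V)\leq\min\{m,p\}$, Lemma \ref{L:Curve}(ii) gives
$V\in\mathcal V_\alpha$ under either hypothesis. By Lemma \ref{L:Hankel},
$f_V(K_\alpha(t))$ is a non-zero polynomial of degree at most $d$. It
vanishes at $t=0$, where its value is $\det U$. Hence
$\lambda\in\spect(A+BK_\alpha(t)C)$ for at most $d-1$ non-zero values of
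$t$. This gives (iii). The $q$ eigenvalues together exclude at most $q(d-1)$
non-zero values of $t$, which gives (ii).
\vskip 0.2cm

(i)$~\Longrightarrow~$(iv), (v)\\
With $\lambda$ and $V$ as above, let $V'\in\mathcal G$ be the column span of
$\left(\begin{smallmatrix}\lambda U-Y\\ U\end{smallmatrix}\right)$. By Lemma
\ref{L:Curve}(iii), $\lambda\in\spect(L_D)$ if and only if $f_{V'}(D)=0$.
By Lemma \ref{L:Hankel}, applied with $p$ in place of $\alpha$, the
polynomial $f_{V'}(D(t))$ is non-zero. Its term with $|I|=p$ contains the
factor $\det U=0$. So its degree is at most $(p-1)(p+1)$. Thus each
eigenvalue of $A$ lies in $\spect(L_{D(t)})$ for at most $p^2-1$ values of
$t$, and both (iv) and (v) follow.
\vskip 0.2cm

Each of (ii)--(v)$~\Longrightarrow~$(i)\\
The Kalman decomposition provides a minimal realization $A',B',C'$ of $F(s)$,
in which $A'$ is induced by $A$ on a quotient of two invariant subspaces.
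Hence $\chi_0(s):=\det(sI-A)/\det(sI-A')$ is a polynomial, whose degree is
$n$ minus the McMillan degree. For either realization we have
\begin{align*}
\det(sI-A-BKC)&=\det(sI-A)\,\det(I-KF(s)),\\
\det(sI-L_D)&=\det(sI-A)\,\det(sI-D-F(s))\qquad(m=p).
\end{align*}
So passing from $A',B',C'$ to $A,B,C$ multiplies the polynomials on the left
by $\chi_0$. If the realization is not minimal, a root of $\chi_0$ lies in
all the spectra in question, and (ii)--(v) all fail.
\vskip 0.2cm

Finally, $\alpha(A')\leq\alpha(A)$, because restricting to an invariant
subspace does not enlarge the kernel of $\lambda I-A$, and passing to a
quotient does not enlarge its cokernel. Hence (iii) holds for $A',B',C'$.
The greatest common divisor in \eqref{eq:Degree} is therefore $\chi_0$.
\qed
\vskip 0.2cm

{\bf Proof of Theorem \ref{Th:Sharp}}\quad (i)\quad
By Lemma \ref{L:Omega}, $\dim\Omega_\alpha\geq d-1$. So the hyperplanes
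$f_V(K)=0$, $K\in S_j$, have a common point
$V_j\in\Omega_\alpha\subset\mathcal V_\alpha$. Apply Lemma
\ref{L:Interpolation} to $V_1,\ldots,V_q$, and then Lemma \ref{L:Curve}(ii).

(ii)\quad By the Cauchy--Binet formula, the conditions $\det U=0$ and
$\det(\lambda_jU-Y-DU)=0$, $D\in S_j$, are at most $p^2$ hyperplanes. Since
$\dim\mathcal G=p^2$, they have a common point $V_j\in\mathcal V_p$. Apply
Lemma \ref{L:Interpolation} with $\alpha=p$, and then Lemma
\ref{L:Curve}(iii).
\qed
\vskip 0.2cm

If $S_1=S_2$ consists of real matrices and
$\lambda_2=\overline{\lambda_1}\neq\lambda_1$, one may take $V_2$ and $P_2$
to be the complex conjugates of $V_1$ and $P_1$. The resulting $F(s)$ is
real, so it has a real minimal realization. This proves the claim in item 6
of Section \ref{sec:Motivation}.

\section{Families of systems of bounded degree}
\label{sec:Families}

To bound $\ell_\alpha(n)$ from below we must take an arbitrary list and
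construct a minimal system of small order which defeats each of its members.
We split the list into tuples, each defeated in a stable way by a system of
order $k$, and a remainder covered by boundedly many hypersurfaces $Z_V$. We
then add up the corresponding systems, with their poles placed far apart.
\vskip 0.2cm

We use the following standard facts on complex varieties.
\begin{itemize}
\item[(a)] Images of constructible sets under morphisms are constructible,
and the local dimension of fibres is upper semicontinuous. A constructible
set has the same closure in the Euclidean and Zariski topologies. For a
morphism of smooth irreducible varieties, the rank of the differential is
maximal on a Zariski open set, and there it equals the dimension of the
image. See e.g. \cite{Mu}.
\item[(b)] The common zero set in $\C^N$ of any family of polynomials of
degree at most $\Delta\geq1$ has at most $\Delta^N$ irreducible components.
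This is a form of B\'ezout's inequality, see \cite{HS}.
\item[(c)] Up to constant factors, an irreducible variety carries at most
countably many nowhere vanishing regular functions \cite{Ro}. Indeed, on a
normal projective model their divisors are supported on a fixed finite set
of prime divisors.
\item[(d)] If a holomorphic map from an open subset of $\C^N$ to $\C^N$ has
an isolated zero, then every holomorphic map which is uniformly close enough
to it on a fixed neighbourhood of this zero has a zero in that neighbourhood.
This is Rouch\'e's theorem in several variables, see \cite{AY}.
\end{itemize}
\vskip 0.2cm

In the next three lemmas we assume $mp\geq2$, so that $e_\alpha(k)\geq1$.
For $\xi=(b,c)$ as in \eqref{eq:VxG}, let $R(\xi):=cb\in\C^{p\times m}$. Let
$\Theta_k\subset\C^{k(m+p)}$ be the set of
$\theta=(\xi_j,\lambda_j,\rho_j)_{j=1}^k$ with distinct $\lambda_j\in\C$ and
arbitrary $\rho_j\in\C$. Let $\Theta_k^*$ be the subset where no $\rho_j$
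vanishes. Put
\[
F_\theta(s):=\sum_{j=1}^k\frac{\rho_jR(\xi_j)}{s-\lambda_j},\qquad\qquad
G_j=G_j(\theta):=\sum_{i\neq j}\frac{\rho_iR(\xi_i)}{\lambda_j-\lambda_i}.
\]
For $\theta\in\Theta_k^*$, the function $F_\theta$ has a minimal realization
with $A={\rm diag}\{\lambda_1,\ldots,\lambda_k\}$. The $j$-th summand alone
has the subspace $V(\xi_j,0)$ at $\lambda_j$. So by \eqref{eq:Shear},
\begin{equation}\label{eq:VTheta}
V_{F_\theta}(\lambda_j)=V(\xi_j,G_j).
\end{equation}
Since the first entry of $b$ is $1$, the subspace $V(\xi,G)$ has a basis
depending polynomially on $(\xi,G)$. With this basis
$f(\xi,G,K):=f_{V(\xi,G)}(K)$ is a polynomial in all its arguments.
\vskip 0.2cm

Call an irreducible closed subvariety $\mathcal X\subset\C^{m\times p}$
{\em non-degenerate} if it is contained in no $Z_V$ with
$V\in\mathcal V_\alpha$. For such $\mathcal X$, let $E$ be the span of the
restrictions to $\mathcal X$ of the constant $1$ and of the minors of $K$.
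We then have morphisms
\[
\pi:\mathcal V_\alpha\to\mathbb P(E),\quad\pi(V)=[f_V|_{\mathcal X}],
\qquad\qquad\varphi(\xi,G):=\pi(V(\xi,G)),
\]
\[
\Psi_k:\Theta_k\to\mathbb P(E)^k,\qquad
\Psi_k(\theta)=\bigl(\varphi(\xi_j,G_j)\bigr)_{j=1}^k .
\]

\begin{lemma}\label{L:Rank}
If $\mathcal X$ is non-degenerate, the maximal rank $r_k$ of the
differential of $\Psi_k$ satisfies $r_k\geq e_\alpha(k)$.
\end{lemma}

{\bf Proof}\quad If $\alpha\geq3$, then
$e_\alpha(k)=k(m+p)-2=e_2(k)$ and $\mathcal V_2\subset\mathcal V_\alpha$.
So we may assume $\alpha\leq2$.

The restriction of $\pi$ to $\Omega_\alpha$ has finite fibres. Otherwise a
fibre contains a projective curve, along which the functions
$f_V|_{\mathcal X}$ are non-zero and proportional. Choose $K\in\mathcal X$
at which they do not vanish. Then the hyperplane $f_V(K)=0$ misses the curve,
which is impossible.

Setting all $\rho_j=0$ gives the map
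$(\xi_j)_j\mapsto(\varphi(\xi_j,0))_j$. It has finite fibres, since
$V(\xi,0)\in\Omega_\alpha$. Hence $r_k\geq k(m+p-2)$. This settles the case
$\alpha=1$ and the case $k=1$. From now on $\alpha=2$, and so $m,p\geq2$.

Let $\xi=(b,c)$ and $\xi'=(b',c')$ with $b\neq b'$ and $c\neq c'$. Then
$R(\xi')$ induces a non-zero map $\ker b\to\C^p/\C c$. So for given $\xi'$,
\begin{equation}\label{eq:Determines}
V\bigl(\xi,\tau R(\xi')\bigr)\in\Omega_2\quad
\text{determines both $\xi$ and $\tau\in\C$.}
\end{equation}
For $k=2$ and fixed $\lambda_1,\lambda_2$ it follows that, on a non-empty
open set, the pair $V(\xi_1,G_1)$, $V(\xi_2,G_2)$ of points of $\Omega_2$
determines $\xi_1,\xi_2,\rho_1,\rho_2$. Hence
$r_2\geq2(m+p)-2\geq e_2(2)$.
\vskip 0.2cm

We now pass from $k\geq2$ to $k+1$. Consider the points
$(\theta,\xi,\lambda,\rho)\in\Theta_{k+1}$ with $\theta\in\Theta_k$ and
$\rho=0$. They form an irreducible variety. At such a point, the differential
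of $\Psi_{k+1}$ with respect to $\theta$, $\rho$ and $(\xi,\lambda)$ has the
block form
\begin{equation}\label{eq:Block}
\begin{pmatrix}{\rm d}\Psi_k(\theta)&v&0\\ *&0&{\rm d}\psi_\theta(\xi,\lambda)
\end{pmatrix},
\end{equation}
where
\[
\psi_\theta(\xi,\lambda):=\varphi\bigl(\xi,F_\theta(\lambda)\bigr),\qquad
v:=\left(\frac{\partial_G\varphi(\xi_j,G_j)[R(\xi)]}{\lambda_j-\lambda}
\right)_{j=1}^k .
\]

{\em Claim 1. At a generic such point, $\rank{\rm d}\psi_\theta=m+p-1$.}

It suffices to find one point where this holds. Take $\rho_1=1$ and
$\rho_2=\cdots=\rho_k=0$, so that
$F_\theta(\lambda)=R(\xi_1)/(\lambda-\lambda_1)$. By \eqref{eq:Determines},
$\psi_\theta$ has finite fibres on a non-empty open subset of $\C^{m+p-1}$.
Now use (a).
\vskip 0.2cm

{\em Claim 2. If $r_k<k(d-1)$, then at a generic such point
$\rank({\rm d}\Psi_k\;\;v)=r_k+1$.}

By Lemma \ref{L:Omega} and the finiteness of $\pi$ on $\Omega_2$, the image
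under $\varphi$ of the irreducible variety $\{(\xi,G):\rank G\leq1\}$ has
dimension at least $d-1$. So $\rank{\rm d}\varphi\geq d-1$ on a dense open
subset of this variety, and in particular at some point
$(\xi,\tau R(\xi'))$. Since $k\geq2$, for each $j$ this point equals
$(\xi_j,G_j)$ for a suitable $\theta$. Hence a generic $\theta$ satisfies
\[
\rank{\rm d}\Psi_k(\theta)=r_k,\qquad\quad
\rank{\rm d}\varphi(\xi_j,G_j)\geq d-1\quad(j=1,\ldots,k).
\]
Fix such a $\theta$, and suppose that $v$ lies in the range of
${\rm d}\Psi_k(\theta)$ for all $(\xi,\lambda)$. The functions
$1/(\lambda_j-\lambda)$ of $\lambda$ are linearly independent, and the
matrices $R(\xi)$ span $\C^{p\times m}$. So this range contains
$\bigoplus_j{\rm range}\,\partial_G\varphi(\xi_j,G_j)$. Modulo this
subspace, the derivative of $\Psi_k$ with respect to $\xi_j$ is
$\partial_\xi\varphi(\xi_j,G_j)$, placed in the $j$-th summand. Therefore
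the range of ${\rm d}\Psi_k(\theta)$ contains
$\bigoplus_j{\rm range}\,{\rm d}\varphi(\xi_j,G_j)$, and $r_k\geq k(d-1)$.
This contradiction shows that the rank is $r_k+1$ at some point, and hence
generically.
\vskip 0.2cm

The rank of \eqref{eq:Block} is at least
$\rank({\rm d}\Psi_k\;\;v)+\rank{\rm d}\psi_\theta$. If $r_k<k(d-1)$, the
induction hypothesis gives $r_k\geq k(m+p)-2$, and the two claims give
\[
r_{k+1}\geq r_k+m+p\geq(k+1)(m+p)-2 .
\]
If $r_k\geq k(d-1)$, Claim 1 gives $r_{k+1}\geq k(d-1)+m+p-1$. This is at
least $(k+1)(d-1)$ when $d-1<m+p$, and at least $(k+1)(m+p)-1$ otherwise. In
every case $r_{k+1}\geq e_2(k+1)$.
\qed
\vskip 0.2cm

Fix $k$ and write $e=e_\alpha(k)$. Call a tuple $(K_1,\ldots,K_e)$ of
distinct gains {\em regular} if there are indices
$j(1),\ldots,j(e)\in\{1,\ldots,k\}$ such that the equations
\begin{equation}\label{eq:Regular}
f\bigl(\xi_{j(i)},\,G_{j(i)}(\theta),\,K_i\bigr)=0,\qquad i=1,\ldots,e,
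\end{equation}
have a solution $\theta^0\in\Theta_k^*$ at which their solution set has
codimension $e$. By \eqref{eq:VTheta} and Lemma \ref{L:Curve}(ii), none of
the $K_i$ then moves the poles of $F_{\theta^0}$. Moreover, $\theta^0$ is an
isolated solution on a suitable $e$-dimensional affine subspace through
$\theta^0$, which we call a {\em slice}. Let
$\mathcal R\subset(\C^{m\times p})^e$ be the set of regular tuples.

\begin{lemma}\label{L:Regular}
The set $\mathcal R$ is Zariski open, and it meets $\mathcal X^e$ for every
non-degenerate $\mathcal X$.
\end{lemma}

{\bf Proof}\quad For each choice of indices, project the variety of all
$(\theta,K_1,\ldots,K_e)$ satisfying \eqref{eq:Regular}, with
$\theta\in\Theta_k^*$, to the space of tuples. By (a), the points at which
the fibre has codimension $e$ in $\Theta_k^*$ have a constructible image. So
$\mathcal R$ is constructible. By (d), applied on a slice, it is open in the
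Euclidean topology. By (a) again, its complement is Zariski closed.

Let $\mathcal X$ be non-degenerate. By Lemma \ref{L:Rank}, the Zariski open
set $O_0\subset\Theta_k^*$ where $\rank{\rm d}\Psi_k\geq e$ is non-empty. We
construct distinct gains $K_1,K_2,\ldots\in\mathcal X$, indices
$j(1),j(2),\ldots$ and Zariski open sets $O_0\supset O_1\supset\cdots$ with
the following property: the set $T_i$ of solutions in $O_i$ of the first $i$
equations \eqref{eq:Regular} is non-empty, irreducible and of codimension
$i$. We start with $T_0=O_0$, and reaching $i=e$ proves the lemma.

Let $i<e$. The map $\Psi_k$ is not constant on $T_i$. Otherwise the tangent
space at a smooth point of $T_i$, of codimension $i$, would lie in
$\ker{\rm d}\Psi_k$, of codimension at least $e$. So for some $j$ the
functions
\[
h_\theta:=f(\xi_j,G_j(\theta),\,\cdot\,)|_{\mathcal X},\qquad\theta\in T_i,
\]
represent more than one point of $\mathbb P(E)$. As $T_i$ is irreducible,
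they represent uncountably many. Fix $\theta'\in T_i$ and consider the
non-empty Zariski open subset
\[
\mathcal X'=\{K\in\mathcal X:h_{\theta'}(K)\neq0\}\setminus\{K_1,\ldots,K_i\}
\]
of $\mathcal X$. (Here $\mathcal X$ is not a point, since $\mathbb P(E)$ is
not.) By (c), some $h_\theta$ with $\theta\in T_i$ has a zero
$K_{i+1}\in\mathcal X'$. Put $j(i+1)=j$. The regular function
$\theta\mapsto h_\theta(K_{i+1})$ has a zero on $T_i$ and does not vanish at
$\theta'$. So its zero set is non-empty and of pure codimension one in
$T_i$. Obtain $O_{i+1}$ from $O_i$ by removing all but one of the
irreducible components of this zero set.
\qed
\vskip 0.2cm

The point of the next lemma is that $M$ does not depend on the size of $S$.

\begin{lemma}\label{L:Split}
There is an integer $M=M(k,m,p,\alpha)$ with the following property. Every
finite set $S\subset\C^{m\times p}$ is a disjoint union of regular tuples
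and of a set contained in $Z_{V_1}\cup\cdots\cup Z_{V_M}$, for some
$V_1,\ldots,V_M\in\mathcal V_\alpha$.
\end{lemma}

{\bf Proof}\quad By Lemma \ref{L:Regular}, the complement of $\mathcal R$ is
the common zero set of finitely many polynomials. Let $\Delta\geq1$ bound
their degrees and put $M=\Delta^{mp}$.

Remove regular tuples from $S$ as long as possible, and let $S_0$ be what
remains. The above polynomials vanish on $S_0^e$. Let $\widehat S$ be the
common zero set of all polynomials on $\C^{m\times p}$ of degree at most
$\Delta$ which vanish on $S_0$. A polynomial of degree at most $\Delta$
which vanishes on $S_0^e$ also vanishes on $\widehat S\times S_0^{e-1}$.
Continuing one factor at a time, it vanishes on $\widehat S^{\,e}$. Hence
$\widehat S^{\,e}\cap\mathcal R=\emptyset$.

By Lemma \ref{L:Regular}, no irreducible component of $\widehat S$ is
non-degenerate. So each lies in some $Z_V$ with $V\in\mathcal V_\alpha$. By
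(b) there are at most $M$ components, and $S_0\subset\widehat S$.
\qed
\vskip 0.2cm

{\bf Proof of Theorem \ref{Th:Order}}\quad (i)\quad
Since $q\leq n$, Theorem \ref{Th:Main}(ii) gives
$\ell_\alpha(n)\leq n(d-1)+1$. It remains to show that a generic list of
$N\geq n(m+p)-1$ gains is $(n,\alpha)$-universal.

For $1\leq k\leq n$, let $\mathcal I_k$ be the set of
$(A,B,C,K_1,\ldots,K_N)$ such that $A,B,C$ is minimal of order $k$ and no
$K_i$ moves its poles. The latter condition is the vanishing of $N$
resultants. By Theorem \ref{Th:Main}, for fixed $A,B,C$ it confines each
$K_i$ to a proper subvariety. Hence
\[
\dim\mathcal I_k\leq k^2+k(m+p)+N(mp-1).
\]
The group of substitutions
\[
(A,B,C)\mapsto(aTAT^{-1}+a'I,\;aTB,\;CT^{-1}),\qquad
T\in GL_k(\C),\quad a\neq0,\quad a'\in\C,
\]
preserves $\mathcal I_k$ and fixes the gains. It replaces the strictly
proper transfer function $F(s)$ by $F((s-a')/a)$. A non-constant rational
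function is invariant under only finitely many affine maps, and a similarity
between two minimal realizations is unique. So the stabilizers are finite,
and all orbits have dimension $k^2+2$. The projection of $\mathcal I_k$ to
the space of lists therefore has dimension at most
\[
k(m+p)-2+N(mp-1)<Nmp .
\]
A generic list avoids these $n$ projections.
\vskip 0.2cm

(ii)\quad For $m=p=1$ we have $d=1$ and $\ell_1(n)=1$. So let $mp\geq2$.
Fix $k$, let $e=e_\alpha(k)$, and take $M$ from Lemma \ref{L:Split}. We
claim that
\begin{equation}\label{eq:Lower}
\ell_\alpha(n)>\frac{e_\alpha(k)}{k}\,\bigl(n-mpM(M+1)\bigr)
\qquad\text{for all }n .
\end{equation}
As $k\to\infty$, $e_\alpha(k)/k$ tends to $\min\{m+p,d-1\}$. It equals $d-1$
if $\alpha=k=1$, and if $m=p=k=2$. Thus \eqref{eq:Lower} and (i) imply (ii).

Let $S$ be any non-empty finite set of gains. Split it, by Lemma
\ref{L:Split}, into $N\leq|S|/e$ regular tuples
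$(K_{l,1},\ldots,K_{l,e})$, $l=1,\ldots,N$, and a subset of
$Z_{V_1}\cup\cdots\cup Z_{V_M}$. For the $l$-th tuple take indices $j(l,i)$,
a solution $\theta_l^0$ and a slice as in the definition of regularity. Let
$\theta_l=(\xi_{l,j},\lambda_{l,j},\rho_{l,j})_j$ range over a small closed
ball about $\theta_l^0$ in this slice, contained in $\Theta_k^*$.

We define three strictly proper functions. First, let $F_0$ be given by
Lemma \ref{L:Interpolation}, with poles $1,\ldots,M$ and $V_{F_0}(h)=V_h$
for $h=1,\ldots,M$. Second, for large $\omega>0$ let
\[
H(s)=\sum_{l=1}^NF_{\theta_l}(s-l\omega).
\]
Third, number the entries of a $p\times m$ matrix by $\iota=1,\ldots,mp$.
Let the $\iota$-th entry of $\widetilde H(s)$ be the unique function of the
form
\[
\frac{\text{polynomial of degree less than }M}{(s+\iota)^M}
\]
which agrees with the $\iota$-th entry of $H(s)$ at $s=1,\ldots,M$. Note that
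$\widetilde H$ depends linearly on $H(1),\ldots,H(M)$. Now put
\[
F=F_0+H-\widetilde H .
\]
Its McMillan degree is at most $mpM^2+kN+mpM$. For large $\omega$ the points
$h$, $-\iota$ and $l\omega+\lambda_{l,j}$ are all distinct, and $F$ has no
other poles. We examine them in turn, using \eqref{eq:Shear}.

At $s=h$ the function $H-\widetilde H$ vanishes, so $V_F(h)=V_h$. Thus $h$
is a pole of geometric multiplicity at most $\alpha$, and no gain in
$Z_{V_h}$ moves the poles of $F$. This holds for every choice of the
$\theta_l$.

At $s=-\iota$ at most one entry of $F$ is singular. That entry alone has a
single-input realization, and \eqref{eq:Shear} does not change $\nu$. So
$\nu(V_F(-\iota))\leq1$.

At $s=l\omega+\lambda_{l,j}$ we get from \eqref{eq:VTheta}
\[
V_F(l\omega+\lambda_{l,j})=V\bigl(\xi_{l,j},\,G_j(\theta_l)+X_{l,j}\bigr)
\in\mathcal V_1,
\]
where $X_{l,j}$ is the value there of $F(s)-F_{\theta_l}(s-l\omega)$. The
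matrices $X_{l,j}$ are holomorphic in $(\theta_1,\ldots,\theta_N)$. As
$\omega\to\infty$ they tend to zero uniformly on the product of the balls,
because all the summands are strictly proper, with bounded coefficients, and
are evaluated ever farther from their poles. Consider the $Ne$ equations
\[
f\bigl(\xi_{l,j(l,i)},\;G_{j(l,i)}(\theta_l)+X_{l,j(l,i)},\;K_{l,i}\bigr)=0,
\qquad l=1,\ldots,N,\quad i=1,\ldots,e,
\]
on this product, which has dimension $Ne$. With $X_{l,j}$ replaced by zero,
they have the isolated solution $(\theta_1^0,\ldots,\theta_N^0)$. By (d) they
have a solution when $\omega$ is large enough. (For $N=0$ there is nothing
to solve.) For this solution no $K_{l,i}$ moves the poles of $F$.

The minimal realization of this $F$ has $\alpha(A)\leq\alpha$ and order at
most $k|S|/e+mpM(M+1)$, and no member of $S$ moves its poles. If $S$ is
$(n,\alpha)$-universal, this order must exceed $n$. This is
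\eqref{eq:Lower}.
\vskip 0.2cm

(iii)\quad Put $r=\min\{m,p\}$. The threshold in the statement is
$e_r(n)+1$. Lists with $N\geq n(m+p)-1$ were treated in (i). Next, since
$\mathcal V_r=\{V:\det U=0\}$ is projective, the $mp$-tuples of gains lying
in a common $Z_V$, $V\in\mathcal V_r$, form a Zariski closed set. It does not
contain $(K_r(1),\ldots,K_r(mp))$, by Lemma \ref{L:Hankel} and the root at
$t=0$. So each such $Z_V$ contains at most $mp-1$ members of a generic list.
By Lemma \ref{L:Curve}(ii), a generic list with $N\geq n(mp-1)+1$ is
$(n,\alpha)$-universal.

Finally let $N\leq e_r(n)$. The empty list is not universal, so we may
assume $N\geq1$, and then $mp\geq2$. Apply Lemma \ref{L:Regular} with $k=n$,
with $r$ in place of $\alpha$, and with $\mathcal X=\C^{m\times p}$, which is
non-degenerate by Lemma \ref{L:Hankel}. It shows that $\mathcal R$ is
non-empty and Zariski open. Hence a generic list of $N$ gains is part of a
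regular tuple. None of its members then moves the poles of some $F_\theta$,
$\theta\in\Theta_n^*$. This system has order $n$ and $\alpha(A)=1$, so the
list is not $(n,\alpha)$-universal for any $\alpha$.
\qed

\end{document}
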